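# Bounded Regret for Reinforcement Learning with Many Optimal Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the expected regret of episodic reinforcement learning with function approximation can stay bounded. The answer was known for linear models with a unique optimal policy. We give a necessary and sufficient condition for every compact class containing the optimal action-value function. Any number of optimal policies is allowed, and a gap is needed only at the states they reach. For Bellman complete classes of small eluder dimension we also prove a polynomial bound under a slightly stronger condition. For linear models that condition is necessary as well.

## 1 Introduction

In episodic reinforcement learning an agent repeatedly takes $H$ steps in an unknown Markov decision process (MDP). Its regret is the reward it loses relative to an optimal policy. When sub-optimal actions are worse by a fixed margin, the regret after $n$ episodes is typically of order $\log n$, because the agent must keep checking that the actions it rejected are really bad.

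Function approximation can make these checks unnecessary, since observations of one action constrain the values of others. Papini et al. [13] identified when this happens in linear models: the features seen by the optimal policy must span all reachable features, a property they call UniSOFT. Their analysis assumes that the optimal policy is unique. We ask what the right condition is without uniqueness, and without linearity.

For an example of why uniqueness matters, consider a courier crossing a street grid from a fixed depot. A deterministic policy follows one route and sees one feature vector at each step, which spans almost nothing. But many routes are equally short, and together they may reveal the whole model. To benefit, the courier has to discover these routes and keep using them, although one would be enough to collect the optimal reward.

Our main result is that bounded regret is possible exactly when the function class contains no *decoy*. This is a function that satisfies the Bellman equation along all optimal trajectories, yet promises more than the optimal value. We also give an algorithm with explicit bounds. For linear MDPs these yield a dichotomy between bounded and logarithmic regret with no uniqueness assumption. Finally, we show that the spanning condition remains sufficient when only the optimal action-value function is linear.

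The key idea is due to Lattimore and Munos [11], who studied structured bandits. Samples of the optimal arm cost nothing, so if they suffice to verify its optimality, then a logarithmic bound need only be paid until the verification is complete. We exploit the fact that the verification time then appears only inside a logarithm. Choosing at random among plausibly optimal actions may take time exponential in $H$ to cover all optimal policies, but the resulting regret is still polynomial. For boundary cases we adapt their second idea, which is to commit to a candidate, monitor it, and tolerate a small risk.

Conditions of this type go back to Agrawal et al. [1] and Graves and Lai [5]. Bounded or sub-logarithmic regret has since been studied for finite classes of bandits [10] and for linear contextual bandits [6, 14, 18]. The asymptotic theory of general decision making [3, 20] assumes a unique optimal decision and does not separate $O(1)$ from $o(\log n)$. Polylogarithmic regret is known for linear MDPs [7] and for classes of small eluder dimension [19]. Zhang et al. [22] obtain constant regret in linear MDPs with probability $1-\delta$ and no spanning condition, but the constant grows as $\delta\to0$, so the expectation is not bounded. We borrow the word decoy from Slivkins et al. [17], who use it for a related notion in their study of greedy algorithms.

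## 2 Notation

**General.** The letter $C$ denotes a universal constant that may change between lines, and $x_+=\max\{x,0\}$.

**MDPs.** The state space is standard Borel and is divided into layers $1,\dots,H$. There are $A\ge2$ actions. In episode $t$ the first state is drawn from an unknown distribution. The learner visits the pairs $z_{t,h}=(s_{t,h},a_{t,h})$ and receives rewards $r_{t,h}$, with mean $r(z_{t,h})$ and $1$-subgaussian noise. The MDP is *Gaussian* if this noise is standard normal and independent of the next state.

For a bounded function $f$ of state-action pairs, let $f(s)=\max_af(s,a)$, with $f(s_{H+1})=0$. The maximising actions are *greedy* for $f$. The Bellman operator and residual are
$$\mathcal Tf(z)=r(z)+\mathbb E[f(s')\mid z],\qquad e_f=f-\mathcal Tf .$$
The optimal action-value function $Q^*$ is the unique function with zero residual, and $V^*(s)=\max_aQ^*(s,a)$. An action is *optimal* if $\operatorname{gap}(s,a)=V^*(s)-Q^*(s,a)$ vanishes. We define
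$$R_n=\sum_{t=1}^n\sum_{h=1}^H\operatorname{gap}(z_{t,h}).$$
By telescoping, $\mathbb ER_n$ is the usual expected regret.

The learner knows a class $\mathcal F$ of measurable functions with values in $[-1,1]$, which is compact in the supremum norm. An MDP is *realisable* if $Q^*\in\mathcal F$. In that case $|r|\le2$, $|e_f|\le4$ for $f\in\mathcal F$, and an episode costs at most $2H$. An algorithm is *no-regret* if $\mathbb ER_n=o(n)$ on every realisable MDP.

**Optimal trajectories.** Let $\pi^\circ$ choose uniformly among the optimal actions. Let $\nu_h$ be the law of its $h$th state-action pair, and put $\|g\|_\nu=\max_h\|g\|_{L^2(\nu_h)}$. A set of states is *full* if $\pi^\circ$ almost surely stays in it.

Since $\pi^\circ$ gives each optimal action probability at least $1/A$, the following holds almost surely for any algorithm. In each episode, the states up to and including that of the first sub-optimal action lie in any given full set, and the earlier pairs avoid any given $\nu_h$-null sets. We use this repeatedly.

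The MDP *has gap* $\Delta\in(0,1]$ if, on some full set, every sub-optimal action has $\operatorname{gap}(s,a)\ge\Delta$. Nothing is assumed at other states.

**Decoys.** A bounded function $f$ is a *decoy* if $\|e_f\|_\nu=0$ and $\mathbb Ef(s_1)>\mathbb EV^*(s_1)$. Whenever $\|e_f\|_\nu=0$, telescoping along $\pi^\circ$ gives
$$\mathbb Ef(s_1)-\mathbb EV^*(s_1)=\sum_{h=1}^H\mathbb E_{\nu_h}[f(s)-f(s,a)].\tag{1}$$
Such an $f$ is therefore a decoy exactly when $\Gamma(f)>0$, where
$$\Gamma(f)=\max_h\ \operatorname{ess\,sup}_{\nu_h}\big(f(s)-f(s,a)\big).$$

**Complexity.** For the explicit bounds we assume *completeness*: the learner knows a class $\mathcal G\supseteq\mathcal F\cup\mathcal T\mathcal F$ with values in $[-3,3]$. Let $N(\delta)<\infty$ be the largest $\delta$-covering number, in the supremum norm, of the restriction of $\mathcal G$ to one layer.

The eluder dimension $d_E(\eta)$ [15] is the length of the longest sequence of pairs $z_i$ in one layer for which there are $x\ge\eta$ and $e_i\in\mathcal G-\mathcal G$ with
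$$|e_i(z_i)|>x\qquad\text{and}\qquad\sum_{j<i}e_i(z_j)^2\le x^2\qquad\text{for all }i.$$
By convention $d_E(\eta)\ge1$.

## 3 Randomised Elimination

The algorithm maintains the confidence set of Jin et al. [8]. Define
$$L_{t,h}(g,f)=\sum_{k<t}\big(g(z_{k,h})-r_{k,h}-f(s_{k,h+1})\big)^2,\qquad\beta_t=c_0\log\big(2HtN(1/t)\big),$$
where $c_0$ is a large universal constant. An episode begins with random choices among the plausibly optimal actions. From a random step onwards, the most uncertain of these actions is taken.

**Algorithm 1.** In episode $t=1,2,\dots$:

1. Let $\mathcal F_t=\{f\in\mathcal F: L_{t,h}(f,f)\le\inf_{g\in\mathcal G}L_{t,h}(g,f)+\beta_t\text{ for all }h\}$. If it is empty, act arbitrarily.
2. Let $\mathcal A_t(s)$ be the set of actions that are greedy at $s$ for some $f\in\mathcal F_t$.
3. Let $w_t(s,a)=\max_{f,g\in\mathcal F_t}(f-g)(s,a)$.
4. Draw $J$ uniformly from $\{1,\dots,H+1\}$.
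5. At steps $h<J$, choose uniformly from $\mathcal A_t(s_{t,h})$.
6. At steps $h\ge J$, choose an action in $\mathcal A_t(s_{t,h})$ that maximises $w_t(s_{t,h},\cdot)$.

**Remark 1.** The set $\mathcal F_t$ is compact, so the maxima are attained. Candidate sets of actions are used in [4], and the rule in step 6 is used for tabular MDPs in [21]. The algorithm never has to decide whether two actions are tied. If $Q^*\in\mathcal F_t$, then all optimal actions are in $\mathcal A_t(s)$ automatically.

## 4 Theorems

The first theorem is the characterisation. It needs neither completeness nor finite eluder dimension.

**Theorem 2.** *Let $M$ be a realisable Gaussian MDP with a gap. There is a no-regret algorithm with $\sup_n\mathbb ER_n<\infty$ on $M$ if and only if $\mathcal F$ contains no decoy for $M$.*

Necessity is proved in Section 6 and sufficiency in Appendix A. The algorithm used there depends on $M$ only through how slowly a tolerance must tend to zero. For finite classes, and for the linear case below, it does not depend on $M$ at all.

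The next two theorems concern Algorithm 1 on a realisable MDP satisfying completeness.

**Theorem 3.** *Algorithm 1 satisfies $\mathbb ER_n\le CH^2\sqrt{n\,d_E(n^{-1/2})\,\beta_n\log(2n)}$. If the MDP has gap $\Delta$, then with $\eta=\Delta/(8H^{3/2})$,*
$$\mathbb ER_n\le\frac{CH^{7/2}d_E(\eta)\log(2H/\Delta)}{\Delta}\,\beta_n .$$

**Theorem 4.** *Suppose the MDP has gap $\Delta$, and that there are $\varepsilon\in(0,1]$ and a full set $S^\circ$ such that for all $f\in\mathcal F$,*
$$\|e_f\|_\nu\le\varepsilon\quad\Longrightarrow\quad\text{every action greedy for }f\text{ at a state of }S^\circ\text{ is optimal}.\tag{2}$$
*Suppose also that $\omega\ge2$ is an integer with $t\ge30(H+1)A^H\beta_t/\varepsilon^2$ for all $t\ge\omega$. Then for every $n$,*
$$\mathbb ER_n\le\frac{CH^{7/2}d_E(\eta)\log(2H/\Delta)}{\Delta}\,\beta_\omega .$$

The algorithm knows neither $\Delta$ nor $\varepsilon$. If $\log N(\delta)\le\kappa\log(2/\delta)$ with $\kappa\ge1$, then $\omega$ can be chosen so that
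$$\beta_\omega\le C\kappa\big(H\log A+\log(2\kappa/\varepsilon)\big).\tag{3}$$

We now specialise to features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$. Call a function *linear* if it has the form $\phi^\top\theta_h$ on each layer $h$. Let $\mathcal F$ and $\mathcal G$ be the linear functions bounded by $1$ and $3$ respectively. An MDP is *linearly complete* if $\mathcal T$ maps linear functions to linear functions, as it does in every linear MDP [9].

Let $U_h$ be the range of $\mathbb E_{\nu_h}\phi\phi^\top$, and let $\lambda$ be the smallest non-zero eigenvalue of these $H$ matrices (or $1$ if there is none). The spanning condition is
$$\text{on some full set, }\ \phi(s,a)\in U_h\ \text{ for every }h,\text{ every }s\text{ in layer }h\text{ and every action }a.\tag{4}$$

**Corollary 5.** *Let $M$ be realisable with gap $\Delta$.*

1. *If $M$ is linearly complete, then Algorithm 1 has $\mathbb ER_n=O(\log n)$. If (4) also holds, then, up to factors logarithmic in $d$, $H$ and $1/\Delta$,*
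$$\sup_n\mathbb ER_n=\tilde O\left(\frac{d^2H^{7/2}\big(H\log A+\log(1/\lambda)\big)}{\Delta}\right).$$
2. *Suppose $M$ is linearly complete and Gaussian, and (4) fails. Then adding a suitable linear function to the mean rewards gives an MDP $M'$ with the following property. Every algorithm with regret $O(n^p)$ on $M'$, for some $p<1$, has regret $\Omega(\log n)$ on $M$.*
3. *There is a single no-regret algorithm that has bounded regret on every such $M$ satisfying (4), whether or not $M$ is linearly complete.*

The optimal values of $M'$ may exceed $1$. Once rewards are divided by any sufficiently large constant, Algorithm 1 has regret $\tilde O(\sqrt n)$ on $M'$, so parts 1 and 2 give matching orders in $n$.

For linear MDPs with a unique optimal policy and values in $[0,H]$, Papini et al. [13] obtain $\tilde O(d^3H^5/\Delta)$ with an efficient algorithm. On that scale our bound gains a factor $H^2$, so it is better in $d$ and worse in $H$. The main improvement is in the assumptions. Uniqueness is dropped, the gap is needed only along optimal trajectories, and the span is taken over all optimal policies together.

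An example shows why ties call for something other than optimism. Take one state, $H=1$, three actions and $Q^*=(0,0,-1)$, with
$$\mathcal F=\{(0,0,-1),\ (0,-1,1)\}\cup\{(x,-1,-1):0\le x\le1\}.$$
Condition (2) holds, because the second action refutes every false hypothesis for free. But while that action is untried and the truth is strictly inside the confidence bounds, some $(x,-1,-1)$ with $x>0$ is plausible and looks better than $Q^*$. An optimist therefore ignores the second action and pays to refute $(0,-1,1)$ with the third.

## 5 Proof of Theorems 3 and 4

We begin with the confidence set. Write $\mathbb E_k$ for expectation given the episodes before $k$, with any function $f$ inside it held fixed.

**Lemma 6.** *Let $E_t$ be the event that $Q^*\in\mathcal F_t$ and that, for all $f\in\mathcal F_t$ and all $h$,*
$$\sum_{k<t}e_f(z_{k,h})^2\le4\beta_t\qquad\text{and}\qquad\sum_{k<t}\mathbb E_k\big[e_f(z_{k,h})^2\big]\le10\beta_t .$$
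*Then $E_t$ is determined before episode $t$, and $\mathbb P(E_t)\ge1-t^{-3}$.*

*Proof.* Fix $h$ and functions $f,g$ bounded by $1$ and $3$. Put
$$u_k=(g-\mathcal Tf)(z_{k,h}),\qquad\xi_k=r_{k,h}+f(s_{k,h+1})-\mathcal Tf(z_{k,h}).$$
The $\xi_k$ are conditionally centred and $2$-subgaussian, and
$$L_{t,h}(g,f)-L_{t,h}(\mathcal Tf,f)=\sum u_k^2-2\sum u_k\xi_k .$$
The processes $\exp(\pm\frac18\sum u_k\xi_k-\frac1{32}\sum u_k^2)$ are supermartingales. So is $\exp\sum(\frac12\mathbb E_kY_k-Y_k)$ with $Y_k=e_f(z_{k,h})^2/16$, because $e^{-y}\le1-y/2$ on $[0,1]$. With $x=16\log(2/\delta)$, Markov's inequality shows that each of
$$\Big|2\sum u_k\xi_k\Big|\le\frac12\sum u_k^2+x,\qquad\sum e_f(z_{k,h})^2\ge\frac12\sum\mathbb E_k\big[e_f(z_{k,h})^2\big]-x\tag{5}$$
fails with probability at most $\delta$.

Each inequality involves functions on two layers only. Take $\delta=1/(4Ht^3N(1/t)^2)$ and a union bound over $h$ and over $1/t$-covers, clipped to the appropriate ranges. With probability at least $1-t^{-3}/2$, all reward noise so far is at most $C\sqrt{\log(2Ht)}$ in magnitude. In that case passing from the covers to arbitrary $f\in\mathcal F$ and $g\in\mathcal G$ changes each sum by at most $C\sqrt{\log(2Ht)}$. So with probability at least $1-t^{-3}$, (5) holds for all $f,g,h$ with $x=\beta_t$.

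Since $\mathcal TQ^*=Q^*$, the first inequality gives $Q^*\in\mathcal F_t$. If $f\in\mathcal F_t$, then $\mathcal Tf\in\mathcal G$ implies
$$\beta_t\ge L_{t,h}(f,f)-L_{t,h}(\mathcal Tf,f)\ge\frac12\sum e_f(z_{k,h})^2-\beta_t .$$
This is the first claimed bound. The second follows from it and the second inequality in (5). ∎

Let $w_t(s)=\max_{a\in\mathcal A_t(s)}w_t(s,a)$, with $w_t(s_{H+1})=0$, and let $b_t(z)=\max_{f\in\mathcal F_t}|e_f(z)|$.

**Lemma 7.** *On $E_t$, every $a\in\mathcal A_t(s)$ has $\operatorname{gap}(s,a)\le2w_t(s)$. If $a$ is the action chosen in step 6, then*
$$w_t(s)\le2b_t(s,a)+\mathbb E[w_t(s')\mid s,a].$$

*Proof.* Let $a$ be greedy for $f\in\mathcal F_t$ and let $a^*$ be optimal. Both lie in $\mathcal A_t(s)$, and
$$\operatorname{gap}(s,a)\le(Q^*-f)(s,a^*)+(f-Q^*)(s,a)\le2w_t(s).$$
For the second claim, choose $f,g\in\mathcal F_t$ attaining the width. Then
$$w_t(s)=(f-g)(s,a)=(e_f-e_g)(s,a)+\mathbb E[f(s')-g(s')\mid s,a].$$
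If $a'$ is greedy for $f$ at $s'$, then $f(s')-g(s')\le(f-g)(s',a')\le w_t(s')$. ∎

The next lemma is the counting argument of Russo and Van Roy [15].

**Lemma 8.** *For $\eta\in(0,1]$ let $X_t=\sum_hb_t(z_{t,h})^2\,\mathbf 1\{b_t(z_{t,h})>\eta\}$ on $E_t$, and $X_t=0$ otherwise. Then*
$$\sum_{t\le n}X_t\le CHd_E(\eta)\beta_n\log(2/\eta).$$

*Proof.* Fix $h$ and $x\ge\eta$. Consider in order the episodes in which $E_t$ holds and $b_t(z_{t,h})>x$, and let $e_t\in\mathcal G-\mathcal G$ be a residual attaining $b_t(z_{t,h})$.

Distribute the pairs $z_{t,h}$ among $\lfloor4\beta_n/x^2\rfloor+1$ lists. Each pair is appended to a list over which the sum of $e_t^2$ is at most $x^2$, and Lemma 6 guarantees that there is one. By definition no list is longer than $d_E(\eta)$.

For $x\le4$, the terms with $b_t\in(x,2x]$ therefore contribute at most $4(4\beta_n+16)d_E(\eta)$. Sum over $x=\eta,2\eta,4\eta,\dots$ and over $h$. ∎

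*Proof of Theorem 3.* Fix $\eta\in(0,1]$ and an episode $t$ for which $E_t$ holds. Define vectors $W,\bar W\in\mathbb R^H$ by $W_h=w_t(s_{t,h})$ and $\bar W_h=(W_h-2H\eta)_+$. Let $\mathcal H_h$ be the history up to $s_{t,h}$, including $J$. On $\{J\le h\}$,
$$\bar W_h^2\overset{(a)}\le\Big(2\,\mathbb E\Big[\sum_{i\ge h}b_t(z_{t,i})\mathbf 1\{b_t(z_{t,i})>\eta\}\,\Big|\,\mathcal H_h\Big]\Big)^2\overset{(b)}\le4H\,\mathbb E[X_t\mid\mathcal H_h],\tag{6}$$
where (a) is obtained by iterating Lemma 7, and (b) uses Jensen's inequality and Cauchy–Schwarz. It follows that
$$\mathbb E_t\|\bar W\|_2^2\overset{(a)}\le\sum_h\mathbb E_t\big[\bar W_h^2\mathbf 1\{J\le h\}\big]+H\sum_h\mathbb E_t\big[\bar W_h^2\mathbf 1\{J=h\}\big]\overset{(b)}\le8H^2\,\mathbb E_tX_t .\tag{7}$$
Here (a) holds because the law of $s_{t,h}$ given $J=j$ is the same for all $j\ge h$. In (b) we applied (6) and used that the events $\{J=h\}$ are disjoint.

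Let $\rho_t=\sum_h\operatorname{gap}(z_{t,h})$. Episodes in which $E_t$ fails contribute at most $2H\sum_tt^{-3}\le3H$ to the expected regret. In the others, Lemma 7 gives
$$\rho_t\le2\|W\|_1\le4H^2\eta+2\sqrt H\,\|\bar W\|_2 .$$
Take $\eta=n^{-1/2}$. Cauchy–Schwarz, (7) and Lemma 8 then give the first bound.

Now suppose there is a gap, and take $\eta=\Delta/(8H^{3/2})$, so that $\|W-\bar W\|_2\le\Delta/4$. If $\rho_t>0$, then the first sub-optimal action almost surely has gap at least $\Delta$. Hence $\|W\|_2\ge\Delta/2$, which implies $\|W\|_2\le2\|\bar W\|_2$. Thus
$$\rho_t\le2\sqrt H\,\|W\|_2\,\mathbf 1\{\rho_t>0\}\le\frac{16\sqrt H}{\Delta}\|\bar W\|_2^2 .$$
By (7), $\mathbb ER_n\le3H+128H^{5/2}\Delta^{-1}\,\mathbb E\sum_{t\le n}X_t$, and Lemma 8 gives the second bound. ∎

*Proof of Theorem 4.* Let $p=A^{-H}/(H+1)$. On $E_k$ all optimal actions are in $\mathcal A_k$. When $J=H+1$, each of them is chosen with probability at least $1/A$ at every step. So on $E_k$,
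$$\mathbb E_k\,g(z_{k,h})\ge p\,\mathbb E_{\nu_h}g\qquad\text{for all }g\ge0.\tag{8}$$
Let $t\ge\omega$, and suppose that $E_k$ holds for all $t/2\le k\le t$. For any $f\in\mathcal F_t$ and any $h$,
$$\frac{pt}{3}\,\mathbb E_{\nu_h}e_f^2\overset{(a)}\le\sum_{k<t}\mathbb E_k\big[e_f(z_{k,h})^2\big]\overset{(b)}\le10\beta_t\overset{(c)}\le\frac{pt}{3}\,\varepsilon^2,$$
where (a) applies (8) to $\lfloor t/2\rfloor\ge t/3$ episodes, (b) is part of $E_t$, and (c) is the choice of $\omega$.

By (2), $\mathcal A_t(s)$ contains only optimal actions for every $s\in S^\circ$. A first sub-optimal action would almost surely be taken in $S^\circ$, so episode $t$ has no regret.

The supposition fails with probability at most $8/t^2$. Therefore $\mathbb ER_n\le\mathbb ER_\omega+16H\sum_{t\ge2}t^{-2}$, and Theorem 3 bounds $\mathbb ER_\omega$. ∎

## 6 Lower Bounds and Ambiguous Examples

Given a bounded function $f$, let $M_f$ be the MDP obtained from $M$ by adding $e_f$ to the mean rewards. Its optimal action-value function is $f$, so it is realisable if $f\in\mathcal F$. Primes denote quantities in $M_f$.

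**Theorem 9.** *Let $M$ be Gaussian with gap $\Delta$, and let $f$ be a decoy. There is $c>0$, depending only on $M$ and $f$, such that for every algorithm and every $n$,*
$$1+\mathbb ER_n+\mathbb E'R_n'\ge cn\exp(-\mathbb ER_n/c).$$
*In particular, $\mathbb E'R'_n=o(n)$ implies $\mathbb ER_n\to\infty$. If $\mathbb E'R'_n=O(n^p)$ with $p<1$, then $\mathbb ER_n=\Omega(\log n)$.*

*Proof.* Let $\gamma=\mathbb Ef(s_1)-\mathbb EV^*(s_1)>0$ and $K=H\|e_f\|_\infty>0$. Let $B_t$ indicate that episode $t$ contains an action that is sub-optimal in $M$, and put $B=\sum_{t\le n}B_t$. Then $\mathbb EB\le\mathbb ER_n/\Delta$.

The two MDPs have the same transitions. In both, $e_f$ almost surely vanishes throughout any episode with $B_t=0$. The chain rule for the first $n$ episodes gives
$$\mathrm{KL}(\mathbb P,\mathbb P')=\frac12\,\mathbb E\sum_{t,h}e_f(z_{t,h})^2\le\frac{K^2}{2\Delta}\,\mathbb ER_n .$$
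Let $\rho_t'$ be the regret of episode $t$ in $M_f$. Then
$$\mathbb E_t'\rho'_t\overset{(a)}=\mathbb Ef(s_1)-\mathbb E'_t\sum_h(r+e_f)(z_{t,h})\overset{(b)}\ge\gamma-K\,\mathbb E_t'B_t ,$$
where (a) is telescoping, and (b) holds because no policy collects more than $\mathbb EV^*(s_1)$ from $r$.

The variables $\rho'_t+KB_t$ are thus bounded, with conditional means at least $\gamma$. By Azuma's inequality, $\mathbb P'(R_n'+KB\le\gamma n/2)\le e^{-c'n}$ for some $c'>0$. Let $Z$ be the event $\{KB\le\gamma n/4\}$. Then
$$\frac{4K\,\mathbb ER_n}{\gamma\Delta n}+\frac{4\,\mathbb E'R'_n}{\gamma n}+e^{-c'n}\overset{(a)}\ge\mathbb P(Z^c)+\mathbb P'(Z)\overset{(b)}\ge\frac12\exp\big(-\mathrm{KL}(\mathbb P,\mathbb P')\big).$$
Step (a) uses Markov's inequality twice. Step (b) is the Bretagnolle–Huber inequality, which holds for any two measures and any event [12, Theorem 14.2]. Rearranging gives the claim. ∎

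This proves the necessity in Theorem 2.

**The ambiguous case.** Condition (2) can fail even though there is no decoy. Lattimore and Munos [11] give essentially the following two-action example:
$$Q^*=(0,-1),\qquad\mathcal F=\{Q^*\}\cup\{(-x,0):0\le x\le1\}.$$
No amount of data from the first action shows that the second is sub-optimal. It does show that the second cannot be much better. Appendix A turns this observation into an algorithm for all such cases.

**Remark 10.** Theorem 2 cannot be strengthened in either of two natural ways.

First, realisability alone gives no polynomial bound. Take a deterministic $A$-ary tree of depth $H$ in which one unknown final state-action pair has mean reward $1$. Let $\mathcal F$ consist of the $A^H$ possible functions $Q^*$. They all have initial value $1$, so there are no decoys, but finding the reward costs $\Omega(A^H)$ in the worst case.

Second, for a general compact class no single algorithm works for all decoy-free instances. Enumerate the rationals in $[0,\frac12]$ as $q_1,q_2,\dots$ and let
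$$\mathcal F=\{(x,-1),\ (x,x):0\le x\le\tfrac12\}\cup\{(q_j,\ q_j+2^{-j}):j\ge1\}.$$
The Gaussian instance $(x,-1)$ is decoy-free exactly when $x$ is irrational. For any algorithm $\mathbb ER_n$ is continuous in $x$, so the set of $x$ with bounded regret is a countable union of closed sets. By Baire's theorem the irrationals are not such a union. A no-regret algorithm has unbounded regret at every rational by Theorem 9, and hence also at some irrational. Arguments of this kind are familiar in hypothesis testing [2].

## 7 Conclusion

Under a gap assumption, bounded regret depends only on whether the optimal trajectories, taken together, refute every function that promises more. Ties help, because they enlarge the part of the MDP that can be observed for free.

Our algorithms are not computationally efficient in general, and we have not optimised the dependence on $H$. In the ambiguous case we prove only that the regret is finite, and it would be interesting to have a polynomial bound there under completeness. We also do not treat MDPs without a gap, where nearly optimal actions can supply information at arbitrarily small cost.

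## A Ambiguous Case

Here we assume only realisability. The algorithm follows a candidate policy until some plausible function objects to an action it has taken. It has three ingredients.

**Candidates.** Fix a countable dense subset of $\mathcal F$. For each $g$ in it and each rational $x>0$, consider the policy that is uniform on $\{a:g(s,a)\ge g(s)-x\}$. Enumerate these policies as $\pi_0,\pi_1,\dots$. If the MDP has gap $\Delta$, then one of them equals $\pi^\circ$ on a full set: take $\|g-Q^*\|_\infty\le\Delta/8$ and $x\in(\Delta/4,\Delta/2)$.

**A fallback.** Let $\mathsf B$ be any no-regret algorithm. One exists, because a policy greedy for $g$ loses at most $2H\|g-Q^*\|_\infty$ per episode. In stage $j$, try greedy policies for the first $j$ members of the dense subset $j^2$ times each, and then play the empirically best for $j^4$ episodes. The expected regret per episode of the selected policy tends to zero, and so does the fraction of episodes spent on trials.

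**Tests.** Let $I_1,I_2,\dots$ be a countable algebra that generates the measurable sets of state-action pairs. Given $m$ episodes of a fixed policy, define
$$D_m(f)=\max_h\sup_j\,2^{-j}\Big|\frac1m\sum_{k=1}^m\mathbf 1\{z_{k,h}\in I_j\}\big(f(z_{k,h})-r_{k,h}-f(s_{k,h+1})\big)\Big|$$
and $\hat{\mathcal F}_m=\{f\in\mathcal F:D_m(f)\le m^{-1/4}\}$.

Let $D(f)$ be the same quantity with the average replaced by its expectation. Both $D_m$ and $D$ are $2$-Lipschitz in $f$, and $D(Q^*)=0$ for every policy. The centred summands are $5$-subgaussian, so for fixed $f$,
$$\mathbb P\big(|D_m(f)-D(f)|>m^{-1/4}\big)\le2H\sum_{j\ge1}e^{-4^j\sqrt m/50}\le CHe^{-\sqrt m/50}.\tag{9}$$

**Algorithm 2.** The input is a sequence of positive tolerances $\tau_m\to0$. In phase $\ell=1,2,\dots$:

1. Resume $\mathsf B$ for $\lceil e^{\sqrt\ell}\rceil$ episodes. It sees only its own episodes.
2. Let $2^i$ be the largest power of two dividing $\ell$. Play $\pi_i$ in episodes $m=1,2,\dots$, and compute $\hat{\mathcal F}_m$ from these episodes alone.
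3. End the phase after the first episode $m\ge\ell$ that contains a pair $(s,a)$ with $f(s)-f(s,a)>\tau_m$ for some $f\in\hat{\mathcal F}_m$.

**Theorem 11.** *Algorithm 2 is no-regret for every choice of tolerances. If $M$ is realisable, has a gap and has no decoy in $\mathcal F$, then there is a sequence $\bar\tau_m\to0$ such that the regret on $M$ is bounded whenever $\tau_m\ge\bar\tau_m$ for all large $m$. If $\mathcal F$ is finite, then any tolerances will do.*

*Proof.*

**Step 1: The cost of a phase.** Call an episode $m$ of the candidate policy *exceptional* if $m<\ell$, if it is the last of its phase, or if $Q^*\notin\hat{\mathcal F}_m$. By (9), given that phase $\ell$ starts, the expected number of exceptional episodes in it is at most $\ell+CH$. In every other episode of the candidate, $Q^*$ was plausible and did not end the phase. All actions in that episode therefore have gap at most $\tau_m$.

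**Step 2: No regret.** The episodes of $\mathsf B$ form an initial segment of a stand-alone run, so they contribute $o(n)$. At most $1+\log^2n$ phases start within $n$ episodes, so exceptional episodes contribute $O(\log^4n)$. For any $x>0$ there are only finitely many pairs $(\ell,m)$ with $m\ge\ell$ and $\tau_m>x$. Hence $\limsup_n\mathbb ER_n/n\le Hx$, and $x$ was arbitrary.

**Step 3: A phase that plays $\pi^\circ$ may never end.** Consider an infinite sequence of episodes of $\pi^\circ$. Let $G_m=\sup_{f\in\hat{\mathcal F}_m}\Gamma(f)$, with $\sup\emptyset=0$.

By (9) and Borel–Cantelli, $D_m\to D$ almost surely on the dense subset. The Lipschitz property and compactness make the convergence uniform on $\mathcal F$.

If $D(f)=0$, then for each $h$ the signed measure $e_f\,d\nu_h$ vanishes on a generating algebra, so $\|e_f\|_\nu=0$. As there is no decoy, (1) gives $\Gamma(f)=0$. Both $D$ and $\Gamma$ are continuous on the compact set $\mathcal F$, so
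$$\sup\{\Gamma(f):D(f)\le x\}\to0\qquad\text{as }x\to0 .$$
Therefore $G_m\to0$ almost surely.

Choose $m_1<m_2<\cdots$ with $\mathbb P(\sup_{m\ge m_j}G_m>1/j)\le2^{-j}$, and set $\bar\tau_m=1/j$ for $m_j\le m<m_{j+1}$. If $\tau_m\ge\bar\tau_m$ for large $m$, then for some $\ell_0$,
$$\mathbb P\big(G_m\le\tau_m\text{ for all }m\ge\ell_0\big)\ge\tfrac12 .\tag{10}$$
If $\mathcal F$ is finite, then $G_m$ is eventually zero and (10) holds for any tolerances.

By separability, almost surely every pair visited by $\pi^\circ$ satisfies $f(s)-f(s,a)\le\Gamma(f)$ for all $f\in\mathcal F$ at once. So a phase $\ell\ge\ell_0$ that plays $\pi^\circ$ lasts forever with probability at least $1/2$, whatever happened before it.

**Step 4: Summing over phases.** If $\pi_i$ agrees with $\pi^\circ$, then it is used once in every $2^{i+1}$ phases. By Step 3, phase $\ell$ starts with probability at most $c_1e^{-c_2\ell}$, where $c_1,c_2>0$ do not depend on $\ell$.

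Let $m_\Delta$ be such that $\tau_m<\Delta$ for all $m>m_\Delta$. By Step 1, a non-exceptional episode with $m>m_\Delta$ almost surely has no regret. Hence for all $n$,
$$\mathbb ER_n\le2H\sum_{\ell\ge1}c_1e^{-c_2\ell}\Big(\lceil e^{\sqrt\ell}\rceil+\ell+CH+m_\Delta\Big)<\infty .\qquad∎$$

This completes the proof of Theorem 2.

## B Proof of Corollary 5

When (4) holds, let $S^\circ$ be a full set on which both (4) and the gap condition hold. For every linear $g$, every $s\in S^\circ$ in layer $h$ and every action $a$,
$$|g(s,a)|\le\|g\|_{L^2(\nu_h)}/\sqrt\lambda ,\tag{11}$$
because $\phi(s,a)$ lies in $U_h$ and has norm at most $1$.

**Part 1.** On each layer, $\mathcal G$ is a ball of radius $3$ in a normed space of dimension at most $d$. So $N(\delta)\le(1+6/\delta)^d$. By John's theorem [16], there are coordinates in which the features have norm at most $1$ and the parameters of $\mathcal G$ have norm at most $3\sqrt d$. A linear class with such features and parameter norm at most $b$ has eluder dimension $O(d\log(2+b/\eta))$ [15]. Thus $d_E(\eta)\le Cd\log(2d/\eta)$, and Theorem 3 gives logarithmic regret.

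Now assume (4). We verify (2) with $\varepsilon=\lambda\Delta/(3H)$. Suppose $\|e_f\|_\nu\le\varepsilon$, and let $\delta_h=\operatorname{ess\,sup}_{\nu_h}|f-Q^*|$, with $\delta_{H+1}=0$. We show by backward induction that $\delta_h\le(H-h+1)\varepsilon/\sqrt\lambda$, and that the greedy actions of $f$ are optimal on layer $h$ of $S^\circ$.

If this holds for $h+1$, then for $\nu_h$-almost every $z$,
$$|(f-Q^*)(z)|\le|e_f(z)|+\mathbb E\big[|f(s')-V^*(s')|\,\big|\,z\big]\le\varepsilon/\sqrt\lambda+\delta_{h+1}.$$
The last step applies (11) to the linear function $e_f$, and uses that $f(s')$ is attained at an optimal action. This is the bound on $\delta_h$. Applying (11) to $f-Q^*$ then gives $|f-Q^*|\le H\varepsilon/\lambda=\Delta/3$ for every action on layer $h$ of $S^\circ$. Greedy actions there are therefore optimal, which completes the induction.

Theorem 4 and (3) give the stated bound.

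**Part 2.** If (4) fails, then there are a layer $h$, a vector $v\perp U_h$ and $x>0$ such that $\max_a\phi(s_h,a)^\top v\ge x$ with positive probability under $\pi^\circ$. Define $f$ backwards by
$$f=\begin{cases}Q^*&\text{on layers after }h,\\ Q^*+(3/x)\,\phi^\top v&\text{on layer }h,\\ \mathcal Tf&\text{on layers before }h.\end{cases}$$
Then $f$ is bounded and linear. Its residual is $(3/x)\phi^\top v$ on layer $h$ and zero elsewhere, so $\|e_f\|_\nu=0$.

With positive probability $f(s_h)\ge2$, while $f=Q^*\le1$ holds $\nu_h$-almost surely. Hence $\Gamma(f)>0$ and $f$ is a decoy. The MDP $M'=M_f$ differs from $M$ by a linear reward function, so it is again linearly complete. Theorem 9 gives the claim.

**Part 3.** Use Algorithm 2 with $\tau_m=m^{-1/5}$, and let $D$ be defined by $\pi^\circ$. For $f\in\mathcal F$, let $\zeta_h$ be the supremum of $|f-Q^*|$ over layer $h$ of $S^\circ$ and all actions, with $\zeta_{H+1}=0$. Then
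$$\zeta_h\overset{(a)}\le c\,\sup_j2^{-j}\big|\mathbb E_{\nu_h}[\mathbf 1_{I_j}(f-Q^*)]\big|\overset{(b)}\le c\,\big(D(f)+\zeta_{h+1}\big),$$
where $c$ depends on $M$ but not on $f$. For (a), the middle expression is a norm on the finite-dimensional space of linear functions modulo $\nu_h$-null ones. It is therefore equivalent to the $L^2(\nu_h)$ norm, and (11) applies. Step (b) uses $f-Q^*=e_f+\mathbb E[f(s')-V^*(s')\mid\cdot\,]$.

By induction, $\Gamma(f)\le2\max_h\zeta_h\le c'D(f)$ for a constant $c'$ independent of $f$.

The class $\mathcal F$ has a $1/m$-cover of size polynomial in $m$. By (9) and Borel–Cantelli, $\sup_f|D_m(f)-D(f)|=O(m^{-1/4})$ almost surely. Hence $G_m=O(m^{-1/4})$ almost surely, so (10) holds. The rest of the proof of Theorem 11 applies unchanged. ∎
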